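\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Condition}
\renewcommand{\theassumption}{C\arabic{assumption}}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\thetasdr}{\hat\theta_{\mathrm{sdr}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\med}{med}

\title{An elementary proof of efficiency for the estimation of time-smoothed counterfactual curves}
\author{Claude}
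\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual curve records the mean of a repeatedly measured outcome, at each follow-up time, under an intervention on a time-varying treatment. \citet{susmann2025} estimate such curves with a sequentially doubly robust algorithm whose regressions are pooled over time and calibrated by isotonic regression. Their main theorem states that the estimator is asymptotically normal and efficient. Its proof relies on entropy bounds, a local maximal inequality, a peeling argument and general semiparametric theory. We give a short, self-contained proof from Doob's inequalities, the central limit theorem and the van Trees inequality. The idea is to cut a monotone function into its level sets, which reduces the effect of calibration to the maximum of a random walk with negative drift. The printed theorem omits two conditions that its proof uses: the nuisance estimators must be consistent and, if the product rate is imposed before calibration, the weights must converge faster than $n^{-1/6}$. We state both, and show by example that neither can be removed and that the exponent $1/6$ cannot be lowered.
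\end{abstract}

\section{Introduction}

The g-formula of \citet{robins1986} expresses the mean outcome under a time-varying intervention through the distribution of the observed data. For longitudinal modified treatment policies (LMTPs) it takes the form of a sequence of regressions \citep{diaz2023}. Sequentially doubly robust (SDR) estimators fit these regressions to debiased pseudo-outcomes, so that their bias is a sum of products of errors, one product for each time point \citep{luedtke2017,rotnitzky2017,diaz2023}. \citet{susmann2025} extend this approach to a whole curve of counterfactual means. They pool the regressions over time, and keep each one within the range of the outcome by isotonic calibration. Their Theorem~1 gives a joint normal limit and a matching local asymptotic minimax bound.

The hard part of that theorem is the calibration, which is fitted to the full sample and so is not protected by cross-fitting. Following \citet{vdl2023}, \citet{susmann2025} compare the fitted calibrator with a population isotonic projection. They use the entropy of monotone functions and an entropy preservation theorem \citep{vdvw1996}, the local maximal inequality of \citet{vdvw2011}, and a peeling argument with one index per fold. They then import two lemmas of \citet{diaz2023} for the bias, and the general minimax theorem for the lower bound. We know of no other proof. Isotonic calibration within single time point debiased estimators is studied by \citet{vdl2024} and \citet{vdl2026}. \citet{rossellini2026} avoid entropy integrals by counting the blocks of the isotonic fit, but their result concerns calibration error for binary responses and has rate $n^{-1/6}\sqrt{\log n}$, where $n^{-1/3}$ is needed here.

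In this work we replace the empirical process theory with one elementary inequality, Lemma~\ref{lem:walk}. It has a free parameter. One choice gives the $n^{-1/3}$ cost of calibration, and another shows that the empirical process term is negligible. The inequality is also uniform in a second monotone function. This accounts for the fact that the pseudo-outcomes at one time contain the calibrators of later times, whereas the calibration lemma of \citet{susmann2025} takes them to be trained out of fold. A one-step recursion then gives both the bias of the estimator and the derivative needed for the lower bound.

The ingredients have earlier sources. Studying a monotone estimator through its level sets goes back to \citet{groeneboom1985}; see also \citet{durot2007}, and \citet{zhang2002} for martingale bounds on isotonic risk. Symmetrization with a penalty is taken from \citet{liang2015}. The tail bound for a random walk with negative drift is classical \citep{kingman1964}, as are the use of Doob's inequality in a second index \citep{cairoli1970} and the truncation of residuals \citep{huber1964}. Our recursion is a one-step form of the remainder identities in the SDR papers above, and the lower bound follows the method of \citet{gill1995}. Our contribution is to combine these in Lemmas~\ref{lem:cal} and~\ref{lem:walk}, and to determine which conditions the theorem needs.

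Section~\ref{sec:notation} defines the target parameter. Section~\ref{sec:estimation} describes the estimator and states the theorem. The complete proof is in Sections~\ref{sec:cal} and~\ref{sec:proof}. Section~\ref{sec:examples} contains the counterexamples, which the proof does not use.

\section{Notation and target causal parameter}\label{sec:notation}

We work in the setting of \citet{susmann2025}. An observation is $X=(L_1,A_1,\dots,L_\tau,A_\tau,L_{\tau+1})$, with $\tau$ fixed. The covariate vector $L_s$ contains the outcome $Y_s$. In $A_s=(Z_s,R_s,C_s)$, the treatment is $Z_s$, while $R_s$ and $C_s$ indicate that $Y_{s+1}$ is measured and that the unit stays under follow-up. The history $H_s$ consists of everything that precedes $A_s$. It determines a non-increasing at-risk indicator $N_s$, with $N_1=1$ and $Y_s=0$ when $N_s=0$. Unmeasured outcomes, and all variables after loss to follow-up including $N_s$, are coded as zero.

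\subsection{Notation}

The sample $X_1,\dots,X_n$ is i.i.d.\ from $\P$, which lies in the nonparametric model of continuous densities with respect to a dominating measure. The symbols $\P f$ and $\E$ integrate over $X$ with all fitted functions held fixed, and $\EE$ integrates over the sample. We usually fix a target time $t\in\{1,\dots,\tau\}$ and suppress it, writing $m_s,w_s,\varphi_s$ for the functions $m_{t+1,s},w_{t,s},\varphi_{t+1,s}$ of \citet{susmann2025}. The rows that enter the regression at stage $s$ are marked by $O_s=N_sC_s$ for $s<t$, and by $O_t=N_tC_tR_t$. Put
\[
\|f\|=(\P f^2)^{1/2},\qquad \|f\|_{p,s}=(\P[O_s|f|^p])^{1/p}\quad(p=1,2).
\]

\subsection{Counterfactual curves}

An LMTP is given by a known function $d(z,h)$. As in \citet{diaz2023}, any randomizer is counted as a coordinate of $L_s$. For a function $f$ of $(Z_s,H_s)$, write $f^d=f(d(Z_s,H_s),H_s)$. For a function $\psi$ of $X$, write
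\[
T_s\psi=\E[\psi\mid O_s=1,Z_s,H_s],\qquad T_0\psi=\E\psi,\qquad O_0=1.
\]
Every stage-$s$ regression, true or fitted, is set to zero on $\{N_s=0\}$. This absorbs the factors $N_{s+1}$ in the original formulas. Starting from $m_{t+1}^d=Y_{t+1}$, define
\[
m_s=T_sm_{s+1}^d\quad(s=t,\dots,0),\qquad \theta(t+1)=m_0.
\]
The target is $\theta=(\theta(2),\dots,\theta(\tau+1))$. It is the counterfactual curve under the identification assumptions of \citet{diaz2023}, which play no further role.

Let $r_s$ be the density of the law of $d(Z_s,H_s)$ with respect to that of $Z_s$, both given $H_s$. Under positivity it exists for discrete treatments, and for continuous treatments when $d$ is piecewise smoothly invertible \citep{haneuse2013}. Positivity also requires $\P(O_s=1\mid Z_s,H_s)>0$ wherever $N_sr_s>0$. The stage-$s$ weight is
\[
w_s=O_s\,r_s(Z_s,H_s)/\P(O_s=1\mid Z_s,H_s).
\]
By construction, for functions $f$ of $(Z_s,H_s)$ that vanish on $\{N_s=0\}$,
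\begin{equation}\label{eq:weight}
\E[w_sf\mid H_s]=\E[f^d\mid H_s].
\end{equation}

\section{Efficient estimation}\label{sec:estimation}

We first describe the estimator, and then state the theorem and compare its conditions with the printed ones.

\subsection{Calibrated sequentially doubly robust estimator}

Let $\eta=(w_s,m_s)_{1\le s\le t}$. In any other nuisance value $\eta'=(w_s',m_s')_{1\le s\le t}$, the weight $w_s'$ is $O_s$ times a function of $(Z_s,H_s)$, and $\|m_s'\|_{2,s}<\infty$. The doubly robust pseudo-outcomes, written recursively, are
\begin{equation}\label{eq:phi}
\varphi_{t+1}(\eta')=Y_{t+1},\qquad
\varphi_s(\eta')=(m_s')^d+w_s'\{\varphi_{s+1}(\eta')-m_s'\}.
\end{equation}
For $0\le s\le t$, the regression of the pseudo-outcome and its error are
\[
m_s[\eta']=T_s\varphi_{s+1}(\eta'),\qquad e_s(\eta')=\|m_s[\eta']-m_s\|_{1,s}.
\]

Split the sample, independently of the data, into a fixed number of folds $\mathcal V_1,\dots,\mathcal V_J$ with sizes $n_j$ and complements $\mathcal T_j$. A fitted function $f$ has one version $f_j$ for each fold. We suppress the fold by putting
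\[
\Pn f=\frac1n\sum_{j}\sum_{i\in\mathcal V_j}f_j(X_i),\qquad
\P f=\sum_j\frac{n_j}{n}\int f_j\dd\P,
\]
so that norms also average over folds. Conditional expectations act on each version separately. We call $f$ \emph{cross-fitted} if each $f_j$ depends on the sample only through $\mathcal T_j$.

Let $\hat\eta=(\hat w_s,\hat m_s)_{s\le t}$ collect the estimated weights and the preliminary regressions. In Algorithm~3 of \citet{susmann2025}, regressions with the same lag $t-s$ come from a single pooled fit. The proof allows this and any other way of fitting them. Let $\G$ be the set of non-decreasing functions from $\mathbb R$ to $[0,1]$. Put $\tilde m_t=\hat m_t$ and, for $s=t-1,\dots,1$, calibrate on the full sample:
\begin{equation}\label{eq:iso}
\hat g_s\in\argmin_{g\in\G}\Pn\big[O_s\{\varphi_{s+1}(\tilde\eta)-g\circ\hat m_s\}^2\big],
\qquad \tilde m_s=N_s\,\hat g_s\circ\hat m_s .
\end{equation}
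Here $\tilde\eta=(\hat w_s,\tilde m_s)_{s\le t}$, and $\varphi_{s+1}(\tilde\eta)$ involves only stages after $s$. The estimator is $\thetasdr(t+1)=\Pn\varphi_1(\tilde\eta)$.

\subsection{Weak convergence and efficiency}

The following standing conditions come from \citet{susmann2025}. The bound on the weights is in their Theorem~1. The rest is the setting of their calibration step (their Section~S1 and Lemma~1), with the bounded outcome scaled to the range of $\G$.

\begin{assumption}[Cross-fitting]\label{ass:cf}
The functions $\hat w_s$ and $\hat m_s$ are cross-fitted.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bd}
Outcomes lie in $[0,1]$. There are constants $c$ and $M$ such that $w_s,\hat w_s\in[0,c]$ and $|\varphi_t(\hat\eta)|\le M$.
\end{assumption}

The printed rate condition does not say whether its regressions are taken before or after calibration. We cover each reading.

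\begin{theorem}[Weak convergence and efficiency of the SDR estimator]\label{thm:main}
Assume \ref{ass:cf} and \ref{ass:bd}. Let $\check m_s=m_s[\tilde\eta]$ for all $s$, or let $\check m_s=m_s[\hat\eta]$ for all $s$. Suppose that, for all $1\le s\le t\le\tau$,
\begin{gather}
\|\hat w_s-w_s\|\,\|\hat m_s-\check m_s\|_{2,s}=o_P(n^{-1/2}),\label{eq:product}\\
\|\hat w_s-w_s\|+\|\hat m_s-\check m_s\|_{2,s}=o_P(1),\label{eq:consistent}\\
\|\hat w_s-w_s\|=o_P(n^{-1/6})\quad\text{if }s<t.\label{eq:sixth}
\end{gather}
Then
\[
\sqrt n(\thetasdr-\theta)\rightsquigarrow N(0,\Sigma),
\]
where $\Sigma$ is the covariance matrix of $(\varphi_{t+1,1}(X;\eta):t=1,\dots,\tau)$. This remains true without \eqref{eq:sixth} if \eqref{eq:product} and \eqref{eq:consistent} are assumed for $\tilde m_s-m_s[\tilde\eta]$ in place of $\hat m_s-\check m_s$. Moreover, every estimator sequence $\hat\theta_n$ satisfies, coordinate by coordinate,
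\begin{equation}\label{eq:lam}
\inf_{\delta>0}\liminf_{n\to\infty}\sup_{\Q:V(\Q-\P)<\delta}
n\,\EE_\Q\{\hat\theta_n-\theta(\Q)\}^2\ge\operatorname{diag}\Sigma,
\end{equation}
where $V$ is the variation norm.
\end{theorem}

Of the three rate conditions, only \eqref{eq:product} appears in the printed theorem, with the larger norm $\|\cdot\|$. The original proof uses the other two without stating them. It needs \eqref{eq:consistent} to discard the empirical process term, and \eqref{eq:sixth} to discard the product of the weight error with an $O_P(n^{-1/3})$ term. No proof can do without them.

\begin{proposition}[The two unstated conditions are needed]\label{prop:examples}
Under \ref{ass:cf}, \ref{ass:bd} and \eqref{eq:product}:
\begin{enumerate}
\item[(a)] The limit $N(0,\Sigma)$ can fail, even for $\tau=1$, if either term in \eqref{eq:consistent} does not vanish.
\item[(b)] For each $\alpha\in(0,1/6)$ there is an example with $\tau=2$ in which \eqref{eq:consistent} holds and all weight errors are at most $n^{-\alpha}$, but $\sqrt n\{\thetasdr(3)-\theta(3)\}\to-\infty$ in probability.
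\end{enumerate}
\end{proposition}

Both results are proved in the Supplemental Material.

\section{Discussion}

Two choices keep the proof short. First, Lemma~\ref{lem:walk} bounds the empirical process by a quantity that is linear in an $L_1$ distance. Such a bound can be proved for one level set at a time and then integrated. It holds at all distances at once, so there is nothing to peel. Second, errors pass between time points in $L_1$. As a result, the weight error at one time is multiplied only by the regression error at that time and by $n^{-1/3}$. The original bound also contains the product of the weight error with the $L_2$ norm of the remainder from later times, and we need no condition on that term.

Like the original analysis, ours requires \ref{ass:cf}. The pseudo-outcomes used to \emph{train} the preliminary regressions for fold $j$ must therefore be built within $\mathcal T_j$. Those used for calibration and for the final average may contain the full-sample calibrators, as they do in \eqref{eq:iso}. Proposition~\ref{prop:examples}(b) shows that calibration has a price: when the weights converge slowly, it can spoil an accurate preliminary regression.

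\clearpage
\section*{Supplemental Material}
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theHsection{S\arabic{section}}

\section{Error of isotonic calibration}\label{sec:cal}

In this section and the next, constants in $\lesssim$ depend only on $c$, $M$, $\tau$ and $J$. Put $W_{s,k}=\prod_{l=s}^{k-1}\hat w_l$, with $W_{s,s}=1$. If $\eta'$ has weights $\hat w_s$ and $m_t'=\hat m_t$, then unrolling \eqref{eq:phi} gives
\begin{equation}\label{eq:unroll}
\varphi_s(\eta')=\sum_{k=s}^{t-1}W_{s,k}\{(m_k')^d-\hat w_km_k'\}+W_{s,t}\,\varphi_t(\hat\eta).
\end{equation}
Thus each calibrator enters linearly, with bounded cross-fitted coefficients.

\begin{lemma}[Weighted error of a calibrated regression]\label{lem:cal}
Assume \ref{ass:cf} and \ref{ass:bd}, and let $1\le s<t$. There is $\zeta_n=O_P(n^{-1/3})$ such that, for all possibly data-dependent functions $a$ and $\mu$ with $|a|\le1$,
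\[
\|a(\tilde m_s-m_s)\|_{1,s}\le
3\|a\|\big(\|\hat m_s-\mu\|_{2,s}+\zeta_n\big)+2\|\mu-m_s\|_{1,s}+2e_s(\tilde\eta).
\]
\end{lemma}

\begin{proof}
We work on $\{O_s=1\}$. Let $\kappa(x)=\med(0,x,1)$, where $\med$ is the median, so that $\kappa\in\G$. Put $f=(\hat g_s-\kappa)\circ\hat m_s$ and, for $b>0$, $f_b=\med(-b,f,b)$. The functions
\[
g_1=\med(\kappa-b,\hat g_s,\kappa+b),\qquad g_2=\med(\hat g_s-b,\kappa,\hat g_s+b)
\]
are non-decreasing and lie between $\kappa$ and $\hat g_s$, so they belong to $\G$. They satisfy
\[
f_b=(g_1-\kappa)\circ\hat m_s=(\hat g_s-g_2)\circ\hat m_s .
\]

Let $D=O_s\{\varphi_{s+1}(\tilde\eta)-\tilde m_s\}$. Moving $\hat g_s$ towards $g_2$ within the convex set $\G$ cannot decrease the criterion in \eqref{eq:iso}. Hence $\Pn[Df_b]\ge0$. By \eqref{eq:unroll}, $D$ is a sum of at most $2\tau$ terms $\xi\,g'(U')$, where $g'$ is a calibrator or the constant $1$, the functions $\xi$ and $U'$ are cross-fitted, and $|\xi|\lesssim O_s$. Apply Lemma~\ref{lem:walk} below to each term, with $U=\hat m_s$, $g_0=\kappa$, $g=g_1$ and $\lambda=n^{-1/3}$. This gives $\zeta_n=O_P(n^{-1/3})$, the same for all $b$, with
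\begin{equation}\label{eq:basic}
-\P[Df_b]\le(\Pn-\P)[Df_b]\le\zeta_n\|f_b\|_{2,s}+\zeta_n^2/2.
\end{equation}

Put $\Gamma=\|\hat m_s-\mu\|_{2,s}+\zeta_n$ and $e=\|\mu-m_s\|_{1,s}+e_s(\tilde\eta)$. Since $m_s\in[0,1]$,
\begin{equation}\label{eq:clip}
|\kappa\circ\hat m_s-m_s|\le|\hat m_s-\mu|+|\mu-m_s|.
\end{equation}
Conditioning on $(O_s,Z_s,H_s)$, and then using \eqref{eq:basic}, \eqref{eq:clip} and $|f_b|\le b$, we get
\[
\P[O_sff_b]=\P\big[O_s(m_s[\tilde\eta]-\kappa\circ\hat m_s)f_b\big]-\P[Df_b]
\le\Gamma\|f_b\|_{2,s}+be+\Gamma^2/2.
\]
Now $ff_b=f_b^2+b|f-f_b|$ and $2\Gamma\|f_b\|_{2,s}\le\Gamma^2+\|f_b\|_{2,s}^2$. Therefore
\[
\frac{\|f_b\|_{2,s}^2}{2b}+\|f-f_b\|_{1,s}\le\frac{\Gamma^2}{b}+e.
\]
Pointwise, $|af|\le ba^2/2+f_b^2/(2b)+|f-f_b|$, so $\|af\|_{1,s}\le b\|a\|^2/2+\Gamma^2/b+e$. The infimum over $b$ is $\sqrt2\|a\|\Gamma+e$. Finally, \eqref{eq:clip} gives $\|a(\kappa\circ\hat m_s-m_s)\|_{1,s}\le\|a\|\Gamma+e$. Adding the two bounds proves the lemma.
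\end{proof}

\begin{lemma}[Maximal inequality for monotone transformations]\label{lem:walk}
Let $\xi,U,U'$ be cross-fitted real functions of $X$ with $|\xi|\le1$, let $g_0\in\G$ be cross-fitted, and let $0<\lambda\le1$. There is a random variable $\Delta\ge0$ with $\EE\Delta\le60J/(n\lambda)$ such that, simultaneously for all $g,g'\in\G$,
\[
\big|(\Pn-\P)[\xi\,g'(U')\,(g-g_0)(U)]\big|\le4\lambda\,\P|\xi\,(g-g_0)(U)|+\Delta .
\]
\end{lemma}

\begin{proof}
It suffices to treat fixed $\xi,U,U',g_0$ and a single fold. The general case follows by conditioning on $\mathcal T_j$ and averaging over folds with weights $n_j/n$. We use Doob's two inequalities. A nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$. A nonnegative submartingale satisfies $\EE\max_{k\le n}F_k^2\le4\EE F_n^2$.

\emph{Nested sets.} Let $\mathcal I$ and $\mathcal K$ be chains, that is, families of events totally ordered by inclusion, with $\emptyset\in\mathcal I$. We claim that
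\begin{equation}\label{eq:chain}
\EE\sup_{I\in\mathcal I,\,K\in\mathcal K}
\big\{(\Pn-\P)[\xi\one_I\one_K]-\lambda(\Pn+\P)[|\xi|\one_I]\big\}\le\frac{3}{n\lambda}.
\end{equation}
By Jensen's inequality, replacing $\P$ with the empirical measure of an independent copy of the sample can only increase the left side. Swapping $X_i$ with its copy changes the sign of the $i$th difference and leaves the penalty unchanged. So, with independent fair signs $\sigma_i$ and $\xi_i=\xi(X_i)$, the left side is at most
\[
\frac2n\,\EE\sup_{I,K}\sum_{i:X_i\in I}\{\sigma_i\xi_i\one_K(X_i)-\lambda|\xi_i|\}.
\]
Condition on the sample, and number it so that every $K$ picks out an initial segment. The supremum is then at most $\max_{0\le k\le n}F_k$, where
\[
F_k=\max_{I\in\mathcal I}\sum_{i:X_i\in I}\{\sigma_i\xi_i\one(i\le k)-\lambda|\xi_i|\}\ge0 .
\]
As a maximum of finitely many martingales, $F_k$ is a submartingale. Because $\mathcal I$ is a chain, $F_n$ is at most the maximum of a random walk $S_l$ that takes the steps $\sigma_i\xi_i-\lambda|\xi_i|$ in some fixed order. Since $\cosh(2\lambda\xi_i)\le\exp(2\lambda^2|\xi_i|)$, the process $\exp(2\lambda S_l)$ is a supermartingale. Hence $\mathbb P(F_n>x)\le\exp(-2\lambda x)$, so $\EE F_n^2\le1/(2\lambda^2)$ and $\EE\max_kF_k\le\sqrt2/\lambda$. This proves \eqref{eq:chain}.

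Apply \eqref{eq:chain} with $|\xi|$ for $\xi$, with $1/2$ for $\lambda$, and with $K$ the whole space. This gives $\EE\sup_I(\Pn-3\P)[|\xi|\one_I]\le12/n$. Adding $\lambda$ times this bound to \eqref{eq:chain} yields
\begin{equation}\label{eq:chain2}
\EE\sup_{I,K}\big\{(\Pn-\P)[\xi\one_I\one_K]-4\lambda\P[|\xi|\one_I]\big\}\le\frac{15}{n\lambda}.
\end{equation}

\emph{Level sets.} Put $\chi_u=\one\{g(U)>u\}-\one\{g_0(U)>u\}$. Then
\[
g'(U')\,(g-g_0)(U)=\int_0^1\!\!\int_0^1\one\{g'(U')>v\}\,\chi_u\dd u\dd v,
\qquad |(g-g_0)(U)|=\int_0^1|\chi_u|\dd u .
\]
Fix $u$ and let $B_0=\{g_0(U)>u\}$. Each event $B=\{g(U)>u\}$ says that $U$ lies in an upper half-line, so these events form a chain containing $B_0$. Thus $\chi_u$ equals $\one_{B\setminus B_0}$ or $-\one_{B_0\setminus B}$, and as $g$ varies the sets $B\setminus B_0$ and $B_0\setminus B$ form two chains containing $\emptyset$. The events $\{g'(U')>v\}$ likewise form a chain $\mathcal K$. Let $\Delta(u)$ be the sum of the four nonnegative suprema in \eqref{eq:chain2} given by the two choices of $\mathcal I$ and by $\pm\xi$. (Half-lines with rational endpoints suffice, so $\Delta(u)$ is jointly measurable in $u$ and the sample.) For all $g$, $g'$ and $v$,
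\[
\big|(\Pn-\P)[\xi\one\{g'(U')>v\}\chi_u]\big|\le4\lambda\P|\xi\chi_u|+\Delta(u).
\]
Integrate over $u$ and $v$, and take $\Delta=\int_0^1\Delta(u)\dd u$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\paragraph{A recursion.}
Let $\eta'$ have weights in $[0,c]$. By \eqref{eq:weight} and \eqref{eq:phi},
\begin{align*}
\E[\varphi_s(\eta')-m_s^d\mid H_s]
&=\E\big[w_s(m_s'-m_s)+w_s'(m_s[\eta']-m_s')\mid H_s\big]\\
&=\E\big[w_s'(m_s[\eta']-m_s)-(w_s'-w_s)(m_s'-m_s)\mid H_s\big].
\end{align*}
Since $H_s$ determines $(O_{s-1},Z_{s-1},H_{s-1})$, applying $T_{s-1}$ to the left side gives $m_{s-1}[\eta']-m_{s-1}$. Jensen's inequality, followed by the triangle and Cauchy--Schwarz inequalities, gives
\begin{align}
e_{s-1}(\eta')&\le c\,e_s(\eta')+\|(w_s'-w_s)(m_s'-m_s)\|_{1,s}\label{eq:rec1}\\
&\le2c\,e_s(\eta')+\|w_s'-w_s\|\,\|m_s'-m_s[\eta']\|_{2,s}.\label{eq:rec2}
\end{align}
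The recursion starts from $e_t(\eta')=0$ and ends at $e_0(\eta')\ge|\P\varphi_1(\eta')-\theta(t+1)|$. In particular $\P\varphi_1(\eta)=\theta(t+1)$.

\paragraph{The bias term.}
We show by backward induction on $s=t,\dots,1$ that
\begin{equation}\label{eq:goal}
e_{s-1}(\tilde\eta)=o_P(n^{-1/2}),\qquad\|\tilde m_s-m_s\|_{2,s}=o_P(1).
\end{equation}
For $s=t$ we have $\tilde m_t=\hat m_t$ and $\check m_t=m_t$, so this follows from \eqref{eq:rec2}, \eqref{eq:product} and \eqref{eq:consistent}. For $s<t$, both $\tilde m_s$ and $m_s$ lie in $[0,1]$, so the second claim need only be proved in $\|\cdot\|_{1,s}$.

First note that $\|\check m_s-m_s\|_{1,s}=o_P(n^{-1/2})$. If $\check m_s=m_s[\tilde\eta]$, this is the induction hypothesis. If $\check m_s=m_s[\hat\eta]$, it follows from \eqref{eq:product} by iterating \eqref{eq:rec2} at $\hat\eta$. Now use \eqref{eq:rec1}, and Lemma~\ref{lem:cal} with $\mu=\check m_s$ and $a=(\hat w_s-w_s)/c$:
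\[
e_{s-1}(\tilde\eta)\le3\|\hat w_s-w_s\|\big(\|\hat m_s-\check m_s\|_{2,s}+\zeta_n\big)+o_P(n^{-1/2}).
\]
This is $o_P(n^{-1/2})$ by \eqref{eq:product} and \eqref{eq:sixth}. The same lemma with $a=1$, together with \eqref{eq:consistent}, gives the second claim.

If the rates are assumed for $\tilde m_s-m_s[\tilde\eta]$ instead, \eqref{eq:goal} follows directly from \eqref{eq:rec2} and the bound $\|\tilde m_s-m_s\|_{1,s}\le\|\tilde m_s-m_s[\tilde\eta]\|_{2,s}+e_s(\tilde\eta)$.

\paragraph{The empirical process term.}
For each $s<t$ and each fold, choose $g_s^\circ\in\G$ to minimize $\E[O_s|g\circ\hat m_s-m_s|]$ to within $1/n$. (For measurability, take the first such function in a list of the piecewise linear members of $\G$ with rational vertices.) Put $m_s^\circ=N_s\,g_s^\circ\circ\hat m_s$ and $m_t^\circ=\hat m_t$. Then $\eta^\circ=(\hat w_s,m_s^\circ)_{s\le t}$ is cross-fitted. Since $\hat g_s\in\G$, \eqref{eq:goal} implies $\|m_s^\circ-m_s\|_{2,s}=o_P(1)$.

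By \eqref{eq:phi}, the differences $\psi_s=\varphi_s(\eta^\circ)-\varphi_s(\eta)$ satisfy $\psi_{t+1}=0$ and
\begin{equation}\label{eq:diff}
\psi_s=\hat w_s\psi_{s+1}+(m_s^\circ-m_s)^d-\hat w_s(m_s^\circ-m_s)+(\hat w_s-w_s)\{\varphi_{s+1}(\eta)-m_s\}.
\end{equation}
The last factor is bounded, and \eqref{eq:weight} gives $\P|f^d|^p\le c\|f\|_{p,s}^p$. Hence $\|\psi_1\|=o_P(1)$. Given $\mathcal T_j$, the contribution of fold $j$ to $\sqrt n(\Pn-\P)\psi_1$ has mean zero and variance at most $\|\psi_1\|^2$. So $(\Pn-\P)\psi_1=o_P(n^{-1/2})$ by Chebyshev's inequality, as is usual with cross-fitting \citep{chernozhukov2018}.

By \eqref{eq:unroll}, $\varphi_1(\tilde\eta)-\varphi_1(\eta^\circ)$ is a sum of $2(t-1)$ terms $\xi\,(\hat g_s-g_s^\circ)(U)$, where $\xi$ is bounded and cross-fitted and $U$ is $\hat m_s$ or $\hat m_s^d$. Each term has $L_1(\P)$ norm $\lesssim\|\tilde m_s-m_s^\circ\|_{1,s}=o_P(1)$. For any fixed $\Lambda>0$ and large $n$, Lemma~\ref{lem:walk} with $g'=1$ and $\lambda=\Lambda/\sqrt n$ gives
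\[
\sqrt n\,\big|(\Pn-\P)\{\varphi_1(\tilde\eta)-\varphi_1(\eta^\circ)\}\big|\le\Lambda\,o_P(1)+\Delta',
\qquad \EE\Delta'\lesssim1/\Lambda .
\]
As $\Lambda$ is arbitrary, the left side is $o_P(1)$. Together with the bias bound in \eqref{eq:goal}, this shows that
\[
\thetasdr(t+1)-\theta(t+1)=(\Pn-\P)\varphi_1(\eta)+o_P(n^{-1/2})
\]
for every $t$. The multivariate central limit theorem gives the limit $N(0,\Sigma)$.

\paragraph{The efficiency bound.}
Fix $t$, and let $\theta$ and $\hat\theta_n$ denote the corresponding coordinates. Take a continuous function $S$ with $|S|\le1$, $\P S=0$ and $\P S^2>0$. For $|\epsilon|\le1/2$, the law $\mathrm d\Q_\epsilon=(1+\epsilon S)\dd\P$ lies in the model, and $V(\Q_\epsilon-\P)\le|\epsilon|$. Write $w_s^\epsilon$ and $m_s^\epsilon$ for its nuisance functions, and put $\rho=(1+|\epsilon|)/(1-|\epsilon|)$.

Each conditional law under $\Q_\epsilon$ has a density in $[\rho^{-1},\rho]$ relative to its counterpart under $\P$. This includes the law of $d(Z_s,H_s)$ given $H_s$. Hence $\rho^{-3}w_s\le w_s^\epsilon\le\rho^3w_s$, so $w_s^\epsilon-w_s=O(\epsilon)$ uniformly. For the same reason, and by \eqref{eq:weight},
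\[
\|m_s^\epsilon-m_s\|_{1,s}\le\rho c\,\|m_{s+1}^\epsilon-m_{s+1}\|_{1,s+1}+(\rho-1)\P|m_{s+1}^d|,
\]
where the first term is absent for $s=t$. These norms are therefore $O(\epsilon)$. Now iterate \eqref{eq:rec1} with $\Q_\epsilon$ as the true law and $\eta'=\eta$. This gives
\begin{equation}\label{eq:deriv}
\theta(\Q_\epsilon)=\Q_\epsilon\varphi_1(\eta)+O(\epsilon^2)=\theta(\P)+\beta\epsilon+O(\epsilon^2),
\qquad\beta=\P[S\varphi_1(\eta)].
\end{equation}

We use the van Trees inequality \citep{gill1995} in the following form. Suppose that a family of densities, affine in $\epsilon\in[-h,h]$ and with common support, has Fisher information at most $I$. Then every statistic $T$ of $n$ independent observations satisfies
\[
\sup_{|\epsilon|\le h}\EE_\epsilon(T-\beta\epsilon)^2\ge\frac{\beta^2}{nI+\pi^2/h^2}.
\]
This is the case of the prior density $h^{-1}\cos^2\{\pi\epsilon/(2h)\}$. Our family has information $\P[S^2/(1+\epsilon S)]\le\P S^2/(1-h)$. Take $T=\hat\theta_n-\theta(\P)$ and $h=n^{-1/3}$. Then $h^{-2}=o(n)$, and the remainder in \eqref{eq:deriv} is $o(n^{-1/2})$. By Minkowski's inequality,
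\[
\liminf_{n\to\infty}\sup_{|\epsilon|\le n^{-1/3}}n\,\EE_\epsilon\{\hat\theta_n-\theta(\Q_\epsilon)\}^2
\ge\frac{(\P[S\varphi_1(\eta)])^2}{\P S^2}.
\]
These laws eventually lie in every variation ball around $\P$. The right side is unchanged by rescaling $S$, and bounded continuous functions are dense in $L_2(\P)$. Its supremum over $S$ is therefore the variance of $\varphi_1(\eta)$, which proves \eqref{eq:lam}.\qed

\begin{remark}
If calibration is skipped, the theorem holds under \ref{ass:cf}, \eqref{eq:product} and \eqref{eq:consistent} for bounded weights and square-integrable outcomes. Take $\tilde\eta=\eta^\circ=\hat\eta$. The bias is controlled by \eqref{eq:rec2}. In \eqref{eq:diff}, use $\|\hat m_s-m_s\|_{2,s}\le\|\hat m_s-\check m_s\|_{2,s}+\|\psi_{s+1}\|$, and dominated convergence for the last term. The proof of the efficiency bound is unchanged.
\end{remark}

\section{Proof of Proposition \ref{prop:examples}}\label{sec:examples}

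In both examples $N_s=C_s=R_s=1$, and the preliminary fits are deterministic and bounded. Thus \ref{ass:cf} and \ref{ass:bd} hold.

\subsection{Inconsistent nuisance estimators}

Let $\tau=1$ and $d\equiv1$, and let $Z_1$ and $Y_2$ be independent Bernoulli$(1/2)$ variables, with no covariates. Then $w_1=2Z_1$, $m_1=1/2$ and $\Sigma=1/2$. The choices $(\hat w_1,\hat m_1)=(2Z_1,0)$ and $(Z_1,1/2)$ both make the product in \eqref{eq:product} zero. The resulting estimators are $\Pn[2Z_1Y_2]$ and $1/2+\Pn[Z_1(Y_2-1/2)]$. Their asymptotic variances are $3/4$ and $1/8$.\qed

\subsection{Slowly converging weights}

This example exploits the bias of isotonic regression for non-smooth signals, a phenomenon studied by \citet{dai2020}. Choose $\nu\in(2\alpha,1/3)$, and then $\gamma>0$ so small that
\[
\nu(1-\gamma)>2\alpha,\qquad3\nu(1+\gamma)<1 .
\]
Constants below may depend on $\gamma$. For $k\ge1$, put $p_k=k^{-\gamma}-(k+1)^{-\gamma}$ and $\mu_k=3/4-k^{-\gamma}/2$. Then $p_k$ is decreasing and $\mu_{k+1}-\mu_k=p_k/2$.

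Let $L_1=k$ with probability $p_k$, and let $Y=Y_3$ be Bernoulli$(\mu_k)$ given $L_1=k$. Let $Z=Z_1$ be an independent fair sign, let $Y_2=Z_2=0$, and let $d(z,h)=z$. All true weights equal $1$. Use the true nuisance functions, except that
\[
\hat w_{1,1}=\hat w_{2,1}=1+n^{-\alpha}Z,\qquad\hat m_{3,1}(z,k)=\mu_k+zp_k/(8n).
\]
Then $\varphi_{3,2}=Y$, so $\check m_{3,1}=m_{3,1}$ under either definition. The regression error is at most $1/n$, and \eqref{eq:product} and \eqref{eq:consistent} hold.

The calibrated fit $\tilde m=\tilde m_{3,1}$ is the isotonic regression of $Y$ on the cells $(z,k)$, taken in the order $(-1,1),(1,1),(-1,2),(1,2),\dots$. We have $\thetasdr(3)=\Pn Y+n^{-\alpha}\Pn[Z(Y-\tilde m)]$. Lemma~\ref{lem:walk} with $g_0=0$ and $\lambda=n^{-1/2}$ gives $(\Pn-\P)[Z\tilde m]=O_P(n^{-1/2})$. Hence
\begin{equation}\label{eq:example}
\thetasdr(3)-\theta(3)=-\frac{n^{-\alpha}}2\sum_{k\ge1}p_k\{\tilde m(1,k)-\tilde m(-1,k)\}+O_P(n^{-1/2}).
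\end{equation}
Every term of the sum is nonnegative, so it suffices to bound some of them from below.

Put $K=\lceil n^\nu\rceil$ and $p=K^{-1-\gamma}$, so that $np^3$ grows like a positive power of $n$. For $K\le k\le2K+1$ we have $p_k\asymp p$. By Chebyshev's inequality, except with probability $O\{K/(np)\}=o(1)$, each cell in this range holds between $np_k/4$ and $np_k$ observations. Condition on values of $(Z_i,L_{1,i})_{i\le n}$ with this property.

Call a set of consecutive nonempty cells a run. Consider the event that, for each $K\le k\le2K$, the average of $Y$ is below $\mu_k+p_k/4$ on every run ending at $(1,k)$, and above it on every run starting at $(-1,k+1)$. For each $k$ there are at most $n$ such runs. By Hoeffding's inequality, the event fails with probability at most $(K+1)n\exp(-c'np^3)=o(1)$, for some $c'>0$.

An isotonic fit partitions the cells into runs and equals the average of $Y$ on each. On the event above, the separate isotonic fits on $\{L_1\le K\}$, on each $\{L_1=k\}$ with $K<k\le2K$, and on $\{L_1>2K\}$ therefore join into a monotone sequence. That sequence must be the overall fit. Consequently, for $K<k\le2K$,
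\[
\tilde m(1,k)-\tilde m(-1,k)=\max(G_k,0),
\]
where $G_k$ is the average of $Y$ in cell $(1,k)$ minus its average in cell $(-1,k)$.

Given $(Z_i,L_{1,i})_{i\le n}$, the $G_k$ are independent and centred, with $\EE G_k^2\asymp(np)^{-1}$ and $\EE G_k^4\lesssim(np)^{-2}$. By H\"older's inequality,
\[
2\EE\max(G_k,0)=\EE|G_k|\ge(\EE G_k^2)^{3/2}(\EE G_k^4)^{-1/2}\gtrsim(np)^{-1/2}.
\]
By Chebyshev's inequality, with probability tending to one the sum in \eqref{eq:example} is at least a constant times $Kp(np)^{-1/2}=n^{-1/2}K^{(1-\gamma)/2}$. Since $\nu(1-\gamma)/2>\alpha$, it follows that $\sqrt n\{\thetasdr(3)-\theta(3)\}\to-\infty$ in probability.\qed

\end{document}
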